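# Coherent Probes from a Square in Quantum Detector Tomography: Exact Error Exponents and the Critical Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. calibrate a $d$-dimensional optical detector with $N$ coherent pulses whose amplitudes lie in a square $[-q,q]^2$, and propose $q\approx0.924\sqrt d$ on heuristic grounds. We work in their model of a single-mode detector that is silent above a known photon cutoff. For every fixed ratio $q/\sqrt d$, we determine the exponential growth in $d$ of the worst-case mean squared error. With a fixed number of outcomes and $M$ uniformly drawn probes, where $M/d^2\to\infty$, the large-$N$ error of their two-stage estimator is $(\Lambda_0+o(1))^d/N$ with probability tending to one. The base $\Lambda_0$ is explicit and reaches its minimum $9$ if and only if $q\ge\sqrt d$. The proposed size gives about $9.11$. We also find the best base over all adaptive coherent-state protocols and all estimators. It decreases to about $8.45$ at $q\approx1.13\sqrt d$, and larger amplitudes do not lower it. The two-stage estimator attains this base with $d^2$ suitably placed probes. The main tool is a polynomial inequality showing that a square has the same exponent as its circumscribed disc.

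## I. Introduction

A quantum detector has to be calibrated before its readings can be trusted. In optics this is usually done with coherent states, which a laser supplies directly [2], [3]. The resulting inverse problem is ill conditioned, so the choice of amplitudes matters.

Wang, Yokoyama, Dong, Petersen, Huntington and Yonezawa [1] introduced the Two-stage Estimation (TSE) method. For $n$ outcomes and ideal probes, they proved an error bound $O(d^5n^2/N)$. For other probes their bound is proportional to a design index $J$, recalled in Section II. They draw coherent amplitudes uniformly from a square and give the heuristic half-side

$$q_o=\frac{3\sqrt d}{2+\sqrt2\ln(1+\sqrt2)}\approx0.924\sqrt d .$$

They leave open how the error actually grows with $n$ and $d$.

Later work has mainly treated unrestricted probes. Xiao et al. [4] showed that the minimum of $J$ over all states is $d^4+d^3-d^2$. Zambrano, Ramos-Calderer and Kueng [5] obtained matching polynomial sample bounds for nonadaptive single-copy protocols, and Das et al. [6] developed Fisher-information bounds for detectors. In the related problem of state tomography, Shen et al. [7] optimized the conditioning of displaced photon counting. Xu [8] proved an exponential lower bound for detecting one coherence with counters of limited resolution. To our knowledge, neither the exponential rate for coherent probes at a known cutoff nor its dependence on the sampling square has been determined.

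We determine both, in the saturation model of [1].

1. Under random sampling from the square, with $M/d^2\to\infty$, the index $J$ and the large-$N$ error of TSE have the same explicit base $\Lambda_0$. The critical half-side is exactly $\sqrt d$, so $q_o$ loses an exponential factor (Theorem 3).
2. The best error of any adaptive coherent-state protocol has an explicit base $\Lambda_1$, and TSE attains it with $d^2$ probes (Theorem 2). Since $\Lambda_1<\Lambda_0$ when $q>\sqrt{d/2}$, TSE with random sampling is exponentially suboptimal there.

The lower bounds depend only on the largest modulus $\sqrt2q$ of an amplitude. They use the classical equilibrium measure of an interval [9]. The difficulty is to match them for phase-sensitive detectors, because a square reaches that modulus at only four phases. We do so by constructing rational curves whose boundary values stay in the square (Theorem 1). Bounding polynomials along such curves is an established method [10], [11], and polynomial spaces with general degree constraints are studied in [12]. The new ingredients are the curves themselves and the sharp inequality they yield.

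Section II sets up the model and defines the two bases. Section III proves the inequality and its sharpness. Sections IV and V treat general protocols and random sampling. Section VI lists numerical values, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Frobenius norm, and $\langle f\rangle$ is the mean of $f(\psi)$ over $[0,2\pi]$. The positive constants $c,C$ may change between lines and depend only on the size parameter $R$ defined below. Throughout, $d,n\ge2$.

## II. Preliminaries and Problem Formulation

### A. Detector and probe states

A detector is a family $P_1,\dots,P_n\ge0$ on the span of $|0\rangle,\dots,|d-1\rangle$, with $\sum_iP_i=I$. For $\alpha\in\mathbb C$ and a Hermitian $d\times d$ matrix $A$, put

$$|\alpha\rangle_d=e^{-|\alpha|^2/2}\sum_{j<d}\frac{\alpha^j}{\sqrt{j!}}|j\rangle,\quad \rho_\alpha=|\alpha\rangle_d\,{}_d\langle\alpha|,\quad \sigma(\alpha)=\operatorname{Tr}\rho_\alpha,\quad Q_A(\alpha)=\operatorname{Tr}(A\rho_\alpha).$$

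As in [1, Sec. V-A], a saturated detector is silent. A pulse therefore gives outcome $i$ with probability $Q_{P_i}(\alpha)$, and no signal with probability $1-\sigma(\alpha)$. The *error* of an estimate is $\mathrm E\sum_i\|\hat P_i-P_i\|^2$.

We rescale by $\alpha=\sqrt d\,z$ and $R=2q^2/d$. The square and its circumscribed disc become

$$K_R=\{z:|\operatorname{Re}z|,|\operatorname{Im}z|\le\sqrt{R/2}\},\qquad D_R=\{z:|z|^2\le R\},$$

with $K_\infty=D_\infty=\mathbb C$. We have $Q_A(\sqrt d\,z)=e^{-d|z|^2}p_A(z,\bar z)$, where

$$p_A(z,w)=\sum_{j,k<d}A_{jk}\frac{d^{(j+k)/2}}{\sqrt{j!\,k!}}\,w^jz^k .$$

### B. Two-stage estimation

TSE uses each of $M$ amplitudes $\alpha_j$ on $N/M$ pulses and records the frequencies $\hat p_{ij}$. Write $\rho_j=\rho_{\alpha_j}$ and $\sigma_j=\sigma(\alpha_j)$. Define an operator $\Gamma$ on Hermitian matrices, and the design index, by

$$\Gamma A=\frac1M\sum_jQ_A(\alpha_j)\rho_j,\qquad J=\operatorname{Tr}\Gamma^{-1}.$$

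In the notation of [1], $J=M\operatorname{Tr}[(X_0^TX_0)^{-1}]$. We set $J=\infty$ if $\Gamma$ is singular.

The least squares estimate and the stage-1 estimate are

$$\tilde E_i=\frac1M\sum_j\hat p_{ij}\Gamma^{-1}\rho_j,\qquad \hat E_i=\tilde E_i+\frac1n\Big(I-\sum_l\tilde E_l\Big).$$

This is the general constrained solution in [1]. We do not use its shortened form, which assumes that the frequencies sum to one. Stage 2, including the unitary optimization of [1], takes the positive parts $\hat E_i^+$ and returns

$$\hat P_i=Z^{-1/2}\hat E_i^+Z^{-1/2},\qquad Z=\sum_i\hat E_i^+\ge I .$$

**Lemma 1.** *For all data,*
$$\sum_i\|\hat P_i-P_i\|^2\le4n\sum_i\|\hat E_i-P_i\|^2\le4n\sum_i\|\tilde E_i-P_i\|^2 .$$

*Proof:* The second inequality holds because stage 1 is an orthogonal projection onto an affine space containing the true detector.

For the first, let $a^2=\sum_i\|\hat E_i-P_i\|^2$. Taking the positive part is a projection onto a convex cone containing $P_i$, so $\|\hat E_i^+-P_i\|\le\|\hat E_i-P_i\|$. Hence $H=I-Z^{-1/2}$ satisfies $\|H\|\le\frac12\|Z-I\|\le\frac12\sqrt n\,a$. Now

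$$\hat P_i-P_i=Z^{-1/2}(\hat E_i^+-P_i)Z^{-1/2}-HP_iZ^{-1/2}-P_iH,$$

and $\sum_i\|P_iH\|^2\le\|H\|^2$ because $\sum_iP_i^2\le I$. The triangle inequality gives $(\sum_i\|\hat P_i-P_i\|^2)^{1/2}\le(1+\sqrt n)a$. ∎

### C. Problem formulation

**Problem 1.** For fixed $R$, find the exponential growth in $d$ of the worst-case error (a) for the best protocol with probes in the square, and (b) for TSE with probes drawn uniformly from the square.

The answers involve two weights on $[0,\infty)$:

$$V_0(x)=x,\qquad V_1(x)=\begin{cases}x,&x\le1,\\ \tfrac12(1+x+\ln x),&x>1.\end{cases}$$

The second accounts for saturation. With $|\alpha|^2=dx$,

$$\frac{e^{-2d(x-V_1(x))}}{e\sqrt d\,\max(1,x)}\le\sigma(\alpha)\le e^{-2d(x-V_1(x))}.\tag{1}$$

For $x\ge1$, the upper bound is the Poisson Chernoff bound. The lower bound follows by keeping the term $j=d-1$ of $\sigma$ and using $d!\le e\sqrt d(d/e)^d$. For $x<1$, use $\sigma\le1$ and the fact that $\sigma$ decreases in $x$.

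For a continuous weight $V$, define

$$\xi_S(\psi)=\frac{RS(1-\cos\psi)}{2S+R+R\cos\psi},\qquad F_V(R,S)=\operatorname{arccosh}\Big(1+\frac{2S}R\Big)+\langle V(\xi_S)\rangle,$$

$$L_V(R)=\max_{0\le S\le1}\,[F_V(R,S)-S].\tag{2}$$

The function $F_V$ is continuous in $S$, with $F_V(R,0)=V(0)$.

For $a=0,1$, let $\Psi_a(x)=xV_a'(x)$ and $B_a(R)=\langle\Psi_a(R\sin^2\psi)\rangle$. Each $B_a$ increases strictly from $0$ to $\infty$. Let $R_a$ solve $B_a(R_a)=1$. Direct integration gives $R_0=2$ and

$$(R_1-2)\big(\pi-\arctan\sqrt{R_1-1}\big)=\sqrt{R_1-1},\qquad R_1\approx2.555 .$$

The two bases are

$$\Lambda_a(R)=\exp\big[2L_{V_a}(\min\{R,R_a\})\big],\qquad 0<R\le\infty .\tag{3}$$

## III. A Sharp Inequality on the Square

### A. The inequality

Call $V\in C^1[0,R]$ *admissible* if it is nondecreasing and concave, $xV'(x)$ is nondecreasing, and

$$V'(0)\le\kappa(R)V'(R),\qquad \kappa(R)=\frac{2+R}{1+\sqrt{1+R}}>1 .$$

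Both $V_0$ and $V_1$ are admissible for every finite $R$. The only nontrivial check is the last condition for $V_1$ with $R>1$, which reduces to $(R-\sqrt{1+R})^2+1\ge0$.

**Theorem 1.** *Let $V$ be admissible on $[0,R]$, and let $p(z,w)$ have degree at most $d$ in each variable. Suppose that $|p(z,\bar z)|\le e^{dV(|z|^2)}$ on $K_R$. Then*

$$|p(z,w)|\le e^{dF_V(R,S)}\qquad\text{whenever}\quad |z|^2+|w|^2=2S\le2 .$$

*Proof:* The case $S=0$ is immediate, so let $S>0$. Use the complex coordinates $z=X+\mathrm iY$, $w=X-\mathrm iY$, in which $zw=X^2+Y^2$. Let $a$ and $b$ be the values of $X^2$ and $Y^2$ at the given point. Then $|a|+|b|=S$.

**Step 1. A curve through the point.** For $v\in\mathbb C$, define rational functions of $\zeta$ by

$$h_v=\frac{2|v|+v\zeta^{-1}+\bar v\zeta}4,\qquad \Delta=S+\frac R4(2+\zeta+\zeta^{-1}),$$

and set

$$x=\frac{R(h_a+h_b)}\Delta,\qquad y=\frac{R(h_a-h_b)}\Delta\Big(1-\frac S\Delta\Big).\tag{4}$$

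Both are holomorphic at $0$, with $x(0)=a+b$ and $y(0)=a-b$. In the closed unit disc, $\Delta$ has one zero. It is simple and lies at $-r$, where $\ln(1/r)=\operatorname{arccosh}(1+2S/R)$.

To each $\zeta\ne-r$ attach all solutions $(X,Y)$ of

$$X^2=\tfrac12(x+y),\qquad Y^2=\tfrac12(x-y).\tag{5}$$

The given point is attached to $\zeta=0$.

**Step 2. The boundary lies in the square.** On $|\zeta|=1$ we have $0\le h_v\le|v|$ and $\Delta\ge S$. Thus $0\le x\le RS/\Delta\le R$, and

$$|y|\le x(1-S/\Delta)\le x(1-x/R).$$

Both right-hand sides in (5) are therefore nonnegative and at most $x-x^2/(2R)\le R/2$. So $X$ and $Y$ are real, $w=\bar z$, $z\in K_R$ and $|z|^2=x$.

**Step 3. The pole has order at most $d$.** Let $u(\zeta)$ be the maximum of $\ln|p|$ over the points attached to $\zeta$. We may assume $u(0)>-\infty$. The function $e^u$ is continuous on the closed disc except at $-r$. Outside a finite set, the solutions of (5) are locally holomorphic in $\zeta$, so $u$ is subharmonic there.

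At $-r$, the function $x$ has at most a simple pole and $y$ at most a double pole. Hence each of $z$, $w$ and $zw=x$ is $O(|\zeta+r|^{-1})$. A monomial $z^jw^k$ is a product of $\max(j,k)\le d$ such factors. It follows that

$$u(\zeta)+d\ln\left|\frac{\zeta+r}{1+r\zeta}\right|$$

is bounded above, and so extends subharmonically to the whole disc. The mean value inequality and Step 2 give

$$u(0)\le d\ln(1/r)+d\,\langle V(x(e^{\mathrm i\psi}))\rangle .\tag{6}$$

**Step 4. The worst point.** On the circle,

$$h_a+h_b=\tfrac S2\big(1-\beta\cos(\psi-\psi_0)\big),\qquad \beta=|a+b|/S\le1,$$

for some $\psi_0$. The function $(s,t)\mapsto V(Rst)$ is supermodular: its derivative in $s$ is nondecreasing in $t$, because $xV'(x)$ is nondecreasing. Lorentz's rearrangement inequality [13] says that the mean of such a function is largest when its two arguments are similarly ordered. We apply it to $h_a+h_b$ and $1/\Delta$, which are similarly ordered when $\psi_0=0$. The mean in (6) is thus at most

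$$\phi(\beta)=\Big\langle V\Big(\frac{RS(1-\beta\cos\psi)}{2\Delta}\Big)\Big\rangle .$$

The function $\phi$ is concave, and $\phi(1)=\langle V(\xi_S)\rangle$. It remains to show that $\phi'(1)\ge0$.

Direct substitution gives

$$-\frac{RS\cos\psi}{2\Delta}=\frac{(R+2S)\xi_S-RS}{2(R+S)},\qquad \xi_S=\frac{S(S+R)}\Delta-S .$$

Since $\langle1/\Delta\rangle=(S(S+R))^{-1/2}$, we have

$$\langle\xi_S\rangle=\sqrt{S(S+R)}-S.\tag{7}$$

Put $s=\sqrt{1+R/S}\ge\sqrt{1+R}$. Using $V'(R)\le V'\le V'(0)$, we obtain

$$2(R+S)\phi'(1)\ge(R+2S)V'(R)\langle\xi_S\rangle-RS\,V'(0)=RS\Big[\frac{1+s^2}{1+s}V'(R)-V'(0)\Big].$$

The ratio $(1+s^2)/(1+s)$ increases for $s\ge1$, so it is at least $\kappa(R)$. Admissibility gives $\phi'(1)\ge0$. ∎

**Remark 1.** The separate degree bounds are essential. The Chebyshev polynomial $T_{2d}(X\sqrt{2/R})$ has total degree $2d$ and is bounded by $1$ on $K_R$. At $X=\mathrm i\sqrt S$, $Y=0$, its growth exponent is $\operatorname{arccosh}(1+4S/R)$, which exceeds $F_V(R,S)$ for $V=0$.

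**Corollary 1.** *If $V$ is admissible on $[0,R]$, then every Hermitian $A$ satisfies*

$$\|A\|^2\le Cd^{5/2}e^{2dL_V(R)}\max_{z\in K_R}|p_A(z,\bar z)|^2e^{-2dV(|z|^2)}.$$

*Proof:* Normalize so that the maximum is at most $1$. Monomials are orthogonal on the sphere $|z|^2+|w|^2=2S$, and the mean of $|p_A|^2$ there is

$$\sum_{j,k}|A_{jk}|^2\frac{(2dS)^{j+k}}{(j+k+1)!}.$$

For $0\le\ell\le2d-2$, apply Theorem 1 with $S=\ell/(2d)$. With $0^0=1$, this gives

$$\sum_{j+k=\ell}|A_{jk}|^2\le\frac{(\ell+1)!}{\ell^\ell}e^{2dF_V(R,S)}\le Cd^{3/2}e^{2d[F_V(R,S)-S]}.$$

Now sum over $\ell$. ∎

### B. Sharpness

**Proposition 1.** *Let $a\in\{0,1\}$ and $0<R\le\infty$. There is a real diagonal $A$ with $\|A\|=1$ such that*

$$|p_A(z,\bar z)|\,e^{-dV_a(|z|^2)}\le\frac{Cd^2\,\Lambda_a(R)^{-d/2}}{1+|z|^2}\qquad(z\in D_R).$$

*Proof:* It suffices to treat $R\le R_a$, provided that for $R=R_a$ we prove the bound on all of $\mathbb C$. Write $V=V_a$, $\Psi=\Psi_a$ and $B=B_a(R)\le1$. The function $\Psi$ is strictly increasing and 1-Lipschitz, with $\Psi(0)=0$.

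**Step 1. The equilibrium measure.** This is the construction of Mhaskar, Rakhmanov and Saff (see [9]), and we include the calculation. Let $\nu$ be the arcsine law on $[0,R]$, and put

$$g(x)=\int\frac{\Psi(x)-\Psi(y)}{x-y}\,\nu(\mathrm dy)\in(0,1],\qquad \mu(\mathrm dx)=[1-B+(R-x)g(x)]\,\nu(\mathrm dx).$$

For complex $t\notin[0,R]$, define

$$m(t)=\int\frac{\nu(\mathrm dy)}{t-y}=\frac1{\sqrt{t(t-R)}},\qquad \mathcal C(t)=m(t)\Big[1-B+(t-R)\int\frac{\Psi(y)\,\nu(\mathrm dy)}{t-y}\Big].$$

Then $\mathcal C(t)\sim1/t$ at infinity. For any $x\ge0$, the last integral equals

$$\Psi(x)m(t)-\int\frac{\Psi(x)-\Psi(y)}{t-y}\,\nu(\mathrm dy).$$

Taking $x$ to be the point of $[0,R]$ nearest to $t$ shows that $\mathcal C=O(|m|)$ near the interval. Letting $t\to x$ vertically, for $x>0$ and $x\ne R$, gives

$$\mathcal C(x\pm\mathrm i0)=V'(x)+m(x\pm\mathrm i0)\,[1-B+(R-x)g(x)].\tag{8}$$

By Cauchy's formula, $\mathcal C(t)=\int(t-y)^{-1}\mu(\mathrm dy)$. In particular $\mu$ is a probability measure. It gives mass at most $C\sqrt\ell$ to any interval of length $\ell$, so its logarithmic potential is continuous.

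On $(0,R)$ the values $m(x\pm\mathrm i0)$ are imaginary. Integrating the real part of (8) shows that, for some constant $c_0$,

$$G_R(t)=c_0+\int\ln|t-y|\,\mu(\mathrm dy)$$

equals $V$ on $[0,R]$. If $R=R_a$, then $B=1$, and (8) also gives $G_R\le V$ on $[R,\infty)$.

For $S>0$, the function $Rh_{-S}/\Delta$ maps the unit disc conformally onto the complement of $[0,R]$ in the Riemann sphere. It sends $0$ to $-S$ and $-r$ to $\infty$, and has boundary values $\xi_S$. Composing $G_R$ with it and adding $\ln|(\zeta+r)/(1+r\zeta)|$ gives a harmonic function. Its mean value property reads

$$G_R(-S)=F_V(R,S).\tag{9}$$

**Step 2. Discretization.** Choose $0=y_0<\dots<y_d=R$ so that each cell $I_j=[y_{j-1},y_j]$ has $\mu$-mass $1/d$. Let

$$f(x)=e^{dc_0}\prod_{j=1}^{d-1}(x-y_j).$$

Given $x\ge0$, choose $i$ with $x\in I_i$, taking $i=d$ if $x>R$. The zeros of $f$ are the points nearest to $x$ in the other $d-1$ cells. Hence

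$$\ln|f(x)|\le dG_R(x)-d\int_{I_i}\ln|x-y|\,\mu(\mathrm dy).$$

The last term, including its sign, is at most $\int_0^\infty\min\{1,Cde^{-s/2}\}\,\mathrm ds\le2\ln d+C$. For $x\ge2R+1$ it is at most $-\ln((1+x)/2)$. Therefore

$$|f(x)|\le\frac{Cd^2e^{dG_R(x)}}{1+x}\qquad(x\ge0).\tag{10}$$

The point $y_j$ is also the point of $I_j$ farthest from $-S$. This gives $(R+S)|f(-S)|\ge e^{dG_R(-S)}$.

Let $A$ be the diagonal matrix with $p_A(z,w)=f(zw)$. Cauchy–Schwarz at $(\sqrt S,-\sqrt S)$ gives $|f(-S)|\le\|A\|e^{dS}$. By (9), $\|A\|\ge e^{dL_V(R)}/(R+1)$. Normalizing $A$ and using (10) completes the proof. ∎

### C. The two bases

**Lemma 2.** *Each $\Lambda_a$ decreases strictly on $(0,R_a]$ and is constant afterwards. We have $\Lambda_1(R)=\Lambda_0(R)$ for $R\le1$, and $\Lambda_1(R)<\Lambda_0(R)$ for $R>1$. For $R\le2$,*

$$\Lambda_0(R)=\Big(\frac{2+\tau}R\Big)^2e^{2R-\tau},\qquad\tau=\sqrt{4+3R^2}.\tag{11}$$

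*In particular, $\Lambda_0(R)=9$ for $R\ge2$.*

*Proof:* Let $R<R'\le R_a$. The difference $G_R-G_{R'}$ vanishes on $[0,R]$ and is superharmonic on the rest of the sphere. It is not harmonic there, since the measure for $R'$ charges $(R,R')$. So it is strictly positive off $[0,R]$, and (9) gives $F_{V_a}(R',S)<F_{V_a}(R,S)$ for $S>0$. The maximum in (2) occurs at some $S>0$, because the arccosh term grows like $\sqrt S$. This proves strict decrease.

The weights $V_0$ and $V_1$ agree on $[0,1]$, and $V_1<V_0$ beyond it. This gives the comparison for $R\le2$, and monotonicity extends it to all $R$.

Finally, substitute $S=R(1-r)^2/(4r)$ and use (7):

$$F_{V_0}(R,S)-S=-\ln r+R-\frac{3Rr}4-\frac R{4r}.$$

This is maximal at $r=R/(2+\tau)\le1/3$. There $S=(1-r)^2/(1-3r^2)\le1$, and substitution gives (11). ∎

## IV. Error Analysis for General Protocols

A *protocol* sends $N$ coherent pulses and then outputs an estimate. Each amplitude may depend on earlier outcomes and on internal randomness.

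**Theorem 2.** *Fix $0<R\le\infty$.*

*(i) Every protocol with amplitudes in $\sqrt d\,D_R$ has worst-case error at least*

$$c\,\min\Big\{1,\ \frac{\Lambda_1(R)^d}{d^{9/2}N}\Big\}.$$

*(ii) There are $d^2$ amplitudes in $\sqrt d\,K_R$ with the following property. For every detector and every multiple $N$ of $d^2$, the stage-1 error of TSE is at most*

$$C\,\frac{d^{13/2}\Lambda_1(R)^d}N,$$

*and the final error is at most $4n$ times this bound.*

*Proof:* We treat the two bounds in turn.

### A. Lower bound

Take $A$ from Proposition 1 with $a=1$. By (1),

$$Q_A^2/\sigma\le Cd^{9/2}\Lambda_1(R)^{-d}\qquad\text{on }\sqrt d\,D_R.$$

For $0<\epsilon\le1/4$, consider the two detectors

$$P^\pm=(\tfrac12I\pm\epsilon A,\ \tfrac12I\mp\epsilon A,\ 0,\dots,0).$$

They have the same probability of no signal. Their first two outcomes have probabilities $\sigma/2\pm\epsilon Q_A\ge\sigma/4$. Bounding relative entropy by $\chi^2$-divergence, one pulse contributes at most $32\epsilon^2Q_A^2/\sigma$.

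By the chain rule, the relative entropy between the two full records is at most $CN\epsilon^2d^{9/2}\Lambda_1(R)^{-d}$, whatever the adaptive rule. Choose

$$\epsilon^2=\min\{1/16,\ c\,d^{-9/2}\Lambda_1(R)^d/N\}$$

so that this is at most $1/2$. By Pinsker's inequality, any test between $P^+$ and $P^-$ errs with probability at least $1/4$ under one of them. Their squared distance is $8\epsilon^2$. Testing by the nearer of the two shows that any estimate has worst-case error at least $\epsilon^2/2$.

### B. Upper bound

We may assume $R\le R_1$. We use weighted Fekete points: choose $\alpha_1,\dots,\alpha_{d^2}$ in $\sqrt d\,K_R$ to maximize the absolute determinant of the vectors $\rho_j/\sqrt{\sigma_j}$. The maximum is positive, since by Corollary 1 no nonzero $A$ has $Q_A=0$ on the square.

Let $A_1,\dots,A_{d^2}$ be the dual basis of these vectors. Cramer's rule and maximality give $|Q_{A_j}|\le\sqrt\sigma$ on the square. By (1), $|p_{A_j}(z,\bar z)|\le e^{dV_1(|z|^2)}$ on $K_R$. Corollary 1 then yields $\|A_j\|^2\le Cd^{5/2}\Lambda_1(R)^d$.

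With $M=d^2$, least squares is interpolation, so $\tilde E_i=\sum_j\hat p_{ij}A_j/\sqrt{\sigma_j}$. This estimate is unbiased, and data from different probes are independent. Since $\sum_i\operatorname{Var}\hat p_{ij}\le\sigma_jd^2/N$,

$$\mathrm E\sum_i\|\tilde E_i-P_i\|^2\le\frac{d^2}N\sum_j\|A_j\|^2\le C\frac{d^{13/2}\Lambda_1(R)^d}N .$$

Lemma 1 finishes the proof. ∎

**Remark 2.** The lower bound uses only diagonal detectors with two active outcomes, and allows the whole disc. The upper bound covers all detectors and uses only the square. The lower bound also holds if the detector has any other known response on the levels above the cutoff, acting as a separate block. That response can be simulated whenever no signal occurs.

## V. The Size of the Sampling Square

For a fixed probe set, define the large-$N$ error constant of TSE by

$$\mathcal E=\limsup_{N\to\infty}\ N\sup_P\mathrm E\sum_i\|\hat P_i-P_i\|^2,$$

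where $N$ runs over multiples of $M$. We set $\mathcal E=\infty$ if $\Gamma$ is singular.

**Theorem 3.** *(i) For $0<R\le\infty$, every probe set in $\sqrt d\,D_R$ has $J\ge cd^{-4}\Lambda_0(R)^d$. In particular, every set of coherent probes has $J\ge c\,9^d/d^4$.*

*(ii) Fix $n$ and $0<R<\infty$. Draw $M$ amplitudes independently and uniformly from $\sqrt d\,K_R$. If $d\to\infty$ and $M/d^2\to\infty$, then*

$$J^{1/d}\to\Lambda_0(R)\qquad\text{and}\qquad\mathcal E^{1/d}\to\Lambda_0(R)$$

*in probability. The limit equals $9$ when $q\ge\sqrt d$, and is strictly larger otherwise.*

*Proof:* Let $\lambda$ be the smallest eigenvalue of $\Gamma$, so that $1/\lambda\le J\le d^2/\lambda$. Proposition 1 with $a=0$ gives

$$\lambda\le Cd^4\Lambda_0(R)^{-d},\tag{12}$$

which proves (i). For (ii), put $R'=\min\{R,2\}$.

### A. Passing from the samples to a square

Fix $\gamma>0$ and a square $K\subseteq K_R$. We claim that, with probability tending to one, every Hermitian $A$ satisfies

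$$\max_{\sqrt dK}Q_A^2\le\frac{e^{\gamma d}}M\sum_{j:\,\alpha_j\in\sqrt dK}Q_A(\alpha_j)^2 .\tag{13}$$

Divide $K$ into finitely many equal squares $T$, on each of which $|z|^2$ varies by at most $\gamma/8$. The function $p=p_A(z,\bar z)$ is a real polynomial of total degree at most $2d$. The Brudnyi–Ganzburg inequality [14] gives

$$\max_T|p|\le\Big(\frac{1+\delta^{1/4}}{1-\delta^{1/4}}\Big)^{2d}\sup_E|p|$$

for every measurable $E\subseteq T$ of area at least $(1-\delta)|T|$. So, for some $\delta>0$ depending only on $\gamma$, one of the two sets

$$\{z\in T:\ \pm p\ge e^{-\gamma d/8}\max_T|p|\}$$

has area at least $\delta|T|/2$.

The polynomials $p_A$ form a real space of dimension $d^2$ that contains the constants. For each $T$, these sets therefore belong to a class of VC dimension at most $d^2$. Over such a class, the expected largest difference between empirical and true probabilities is $O(d/\sqrt M)$ [15, Sec. 8.3], which tends to zero.

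With probability tending to one, each of these sets of area at least $\delta|T|/2$ thus contains a fixed positive fraction of the rescaled samples. At those samples, $Q_A^2\ge e^{-\gamma d/2}\max_{\sqrt dT}Q_A^2$. This proves (13) for large $d$.

### B. Upper bounds

Apply (13) with $K=K_{R'}$, and then Corollary 1 with $V_0$. This gives

$$1/\lambda\le Cd^{5/2}e^{\gamma d}\Lambda_0(R)^d.$$

Since $\gamma$ is arbitrary, $J^{1/d}\to\Lambda_0(R)$. Also

$$\mathrm E\sum_i\|\tilde E_i-P_i\|^2\le\frac1{NM}\sum_j\|\Gamma^{-1}\rho_j\|^2=\frac JN,$$

so $\mathcal E\le4nJ$ by Lemma 1.

### C. Lower bound on the actual error

Take $P_i=I/n$ for all $i$. For a fixed probe set, the stage-1 estimates are bounded. They are positive semidefinite except with probability exponentially small in $N$, so stage 2 does not affect the limiting error.

Consider the vector of $n$ outcome indicators of one pulse, with its average subtracted from each entry. It has mean zero and mean squared length $(1-1/n)\sigma_j$. If $A$ is a unit eigenvector of $\Gamma$ for $\lambda$, it follows that

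$$\mathcal E\ge\frac{1-1/n}M\sum_j\sigma_j\|\Gamma^{-1}\rho_j\|^2\ge\frac1{2\lambda^2M}\sum_j\sigma_jQ_A(\alpha_j)^2 .\tag{14}$$

We must rule out that $Q_A$ is concentrated where $\sigma$ is exponentially small. Let $b=\frac12\min\{R',1\}$. For $0<\eta\le\min\{1,\kappa(R')-1\}$, define

$$W(x)=x-\frac{\eta}{2b}\max\{b-x,0\}^2 .$$

This weight is admissible on $[0,R']$. We have $F_W(R',S)<F_{V_0}(R',S)$ for every $S\in[0,1]$, so $L_W(R')<L_{V_0}(R')$. Choose

$$0<\gamma<\min\{\eta,\ L_{V_0}(R')-L_W(R')\},$$

and assume (13) for both $K_{R'}$ and $K_{2b}$. We claim that for large $d$,

$$\max_{\sqrt dK_{2b}}Q_A^2\ge\lambda e^{-\eta bd}.\tag{15}$$

Suppose not. Since $K_{2b}$ contains $D_b$, we then have $|p_A|^2e^{-2dW}\le\lambda$ on $D_b$. On the rest of $K_{R'}$ we have $W=V_0$, and (13) gives $|p_A|^2e^{-2dW}\le\lambda e^{\gamma d}$. Corollary 1 and (12) yield

$$1\le Cd^{13/2}\exp\big\{d\,[\gamma+2L_W(R')-2L_{V_0}(R')]\big\},$$

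which fails for large $d$. This proves (15).

On $\sqrt d\,K_{2b}$ we have $|\alpha|^2\le d$, so $\sigma\ge1/(e\sqrt d)$ by (1). Combining (12)–(15),

$$\mathcal E\ge c\,d^{-9/2}e^{-(\gamma+\eta b)d}\Lambda_0(R)^d .$$

Since $\eta$ can be arbitrarily small, $\mathcal E^{1/d}\to\Lambda_0(R)$. The last assertion of the theorem follows from Lemma 2. ∎

**Remark 3.** The criterion optimized in [1] is the mean of $J/M$ over the random probes. Part (i) holds for every draw, so it bounds this mean from below. The matching upper bound in part (ii) is proved in probability only.

## VI. Numerical Values

The table evaluates (3) and (11). Decimal entries are rounded, and no proof depends on them.

| $q/\sqrt d$ | $R$ | TSE with random probes, $\Lambda_0$ | Best protocol, $\Lambda_1$ |
|---|---|---|---|
| $1/\sqrt2$ | $1$ | $11.3$ | $11.3$ |
| $0.924$ (proposed in [1]) | $1.708$ | $9.11$ | $8.9$ |
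| $1$ | $2$ | $9$ | $8.61$ |
| $1.130$ or more | $2.555$ or more | $9$ | $8.45$ |

The first row shows that probes which almost always saturate the detector are needed. Any protocol whose pulses all have mean photon number at most $d$ has base at least $11.3$, by Theorem 2(i).

The second row shows that the heuristic of [1] is close to the critical size. Its exponential loss against $q=\sqrt d$ is about $1.012^d$. This is only about $1.2$ at $d=16$, the largest dimension in the search reported there.

## VII. Conclusion

For a single-mode detector that is silent above a known cutoff, we have found the error exponent of coherent-state tomography for every fixed ratio $q/\sqrt d$. With $M/d^2\to\infty$ random probes, TSE reaches its best base $9$ exactly from $q=\sqrt d$ onwards. No coherent-state protocol has a base below $\Lambda_1(\infty)\approx8.45$, and TSE with $d^2$ Fekete probes attains it. The polynomial error bound that [1] proves for ideal probes is therefore out of reach for coherent ones.

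Our results concern the exponential scale. They do not determine the subexponential factors, which decide the best square at a given finite $d$. Nor do they give an efficient way to compute the Fekete probes.
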